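# On the Zeros of Generating Functions in the Random Allocation of Particles by Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles are allocated into $N$ cells by $s$ independent sets, each placed equiprobably. We count the cells whose contents satisfy an arbitrary prescribed condition. The generating function of this count has no zeros in an open neighbourhood of the half-line $(0,\infty)$ that does not depend on $N$, $s$, the sizes of the sets or the condition. The neighbourhood cannot be a sector. The proof shows that multidimensional permanents do not vanish near positive arrays with a bounded ratio of entries, uniformly in the dimension. For monotone conditions we deduce local asymptotic expansions of any length, uniformly in $s$.

## 1. Introduction.

Random allocations supply many of the standard examples of sums of dependent indicators, see Kolchin et al. (1978). Much can be learned about such a sum from the zeros of its generating function. We study these zeros in the following scheme, with $N$ cells and $s$ sets of particles.

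- The $l$-th set occupies $n_l$ distinct cells, all choices being equally likely.
- Different sets are placed independently.

Let $\eta_{l,m}$ indicate that cell $m$ receives a particle of the $l$-th set. For a real function $h$ on $\{0,1\}^s$ put
$$X=\sum_{m=1}^N h(\eta_{1,m},\dots,\eta_{s,m}).$$
If $h$ is Boolean, i.e. takes only the values 0 and 1, then $X$ is the size of an arbitrary Boolean combination of $s$ random subsets.

For the number of empty cells, Vatutin and Mikhailov (1982) proved that $F(z)=Ez^X$ has only real zeros. Mirakhmedov and Mirakhmedov (2009) deduced from this a local asymptotic expansion valid for all $s$. For general $h$, their Remark 3 proposes Bartlett's formula instead. That method gives constants depending on $s$, see Mirakhmedov (2026, Theorem 3.4).

We ask what remains of the Vatutin–Mikhailov theorem for an arbitrary Boolean $h$. The zeros need not be real, and their arguments can be arbitrarily small. We show that they nevertheless cannot approach any point of $(0,\infty)$, however the scheme and $h$ vary.

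This is a question about $d$-dimensional permanents with unbounded $d$. The closest results known to us are those of Barvinok (2017).

- His Theorem 3.1 excludes zeros when all entries are within $\eta_d$ of 1, where $\eta_4\approx0.184$ and $\eta_d$ has order $1/d$. We obtain the radius $1/5$ for every $d$, which is larger for all $d\ge4$.
- His Theorem 1.2 excludes zeros near positive matrices with a bounded ratio of entries. For $d\ge3$, his Theorem 3.4 requires the real parts to be within $\tan(\pi/(4d-4))$ of 1. We allow any bounded ratio, with a neighbourhood independent of $d$.

The induction on $N$ through Laplace's expansion follows Barvinok. We replace his pointwise control of cofactors, which loses a factor $d$, by control in mean square. We also use the scaling of Sinkhorn (1964), applied to permanents of fixed dimension by Barvinok and Samorodnitsky (2011). The random exchange of coordinates used below is the uniform crossover of recombination models, see Caputo and Sinclair (2018). For the passage from zero-free regions to normal approximation see Lebowitz et al. (2016).

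Section 2 expresses $F$ as a permanent. Section 3 gives the explicit radius, and Section 4 treats positive arrays. The main result, Theorem 3, is proved in Section 5. Asymptotic expansions are derived in Section 6.

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$, $s$ or $d$.

## 2. A permanent formula.

Call $\Omega=V_1\times\dots\times V_d$, with all $|V_l|=N$, a cube of order $N$. An *array* is a function $A:\Omega\to\mathbb C$. Its *subarrays* are its restrictions to cubes of smaller order. Unless stated otherwise, $E$, $\operatorname{Var}$ and $\|\cdot\|_p$ refer to the uniform law on the domain of the function. A *slice* is a set $\Sigma=\{u:u_l=x\}$, and $E_\Sigma$ is the mean over it. The point $u^{l\to x}$ is $u$ with its $l$-th coordinate replaced by $x$.

Two points are *disjoint* if they differ in every coordinate. The points disjoint from $u$ form a cube $\Omega^u$ of order $N-1$. Write $E^u$ for the mean over it and $A^u$ for the restriction of $A$ to it.

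Let $U_1,\dots,U_N$ be a uniformly chosen sequence of pairwise disjoint points, and put
$$\operatorname{per}A=E\prod_{m=1}^N A(U_m).$$
This is the usual permanent divided by $(N!)^{d-1}$. It equals 1 for $N=0$.

Take $d=s$, $V_l=\{1,\dots,N\}$ and $H(u)=h(\mathbb 1\{u_1\le n_1\},\dots,\mathbb 1\{u_s\le n_s\})$. Then $X$ is distributed as $\sum_m H(U_m)$, so
$$Ee^{tX}=\operatorname{per}(e^{tH}).\tag{2.1}$$

Define the cofactors $Z(u)=Z_A(u)=\operatorname{per}A^u$. When $\operatorname{per}A\ne0$, put $\rho=\rho_A=Z/\operatorname{per}A$. We abbreviate $\rho_{A^u}$ to $\rho^u$. Every slice contains exactly one $U_m$, which gives Laplace's expansion
$$\operatorname{per}A=E_\Sigma[AZ]=E[AZ].\tag{2.2}$$
For disjoint $u,v$ put
$$Z_2(u,v)=\operatorname{per}(A^u)^v=Z(u)\rho^u(v),\tag{2.3}$$
the last form requiring $Z(u)\ne0$. This quantity depends only on the $d$ unordered pairs $\{u_l,v_l\}$. Therefore (2.2) gives, for $x\ne u_l$,
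$$Z(u^{l\to x})=E^u\big[A(v^{l\to u_l})Z_2(u,v)\mid v_l=x\big].\tag{2.4}$$

Let $f=\sum_J f_J$, $J\subset\{1,\dots,d\}$, be the orthogonal Hoeffding decomposition, see Efron and Stein (1981). Put $Tf(u)=E^uf$. Then
$$Tf=\sum_J\Big(\frac{-1}{N-1}\Big)^{|J|}f_J,\qquad \|Tf-Ef\|_2\le\frac{\|f\|_2}{N-1}.\tag{2.5}$$

Given disjoint $u,v$, exchange $u_l$ and $v_l$ with probability $1/2$, independently for each $l$. Denote the result by $(u',v')$. If $(u,v)$ is uniform, then so is $(u',v')$, and
$$E[f(u')\mid u]=\sum_J\lambda^{|J|}f_J(u),\qquad \lambda=\frac{N-2}{2(N-1)}\in[0,\tfrac12].\tag{2.6}$$
In particular, $\operatorname{Var}f\le E|f(u)-f(u')|^2$.

## 3. Absence of zeros near the constant array.

Let $\operatorname{Var}_l$ be the variance in the $l$-th coordinate. Put $\mathcal E(f)=\sum_lE\operatorname{Var}_lf$, so that $\operatorname{Var}f\le\mathcal E(f)$.

**Theorem 1.** For all $d$ and $N$, if $|A(u)-1|\le1/5$ for every $u$, then $|\operatorname{per}A|\ge(2/3)^N$.

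**Proof.** Put $B=A-1$ and $Y=Z_A-Z_B$. We prove by induction on $N$ that
$$|\operatorname{per}A|\ge\tfrac23\|Z\|_2,\qquad \mathcal E(Y)^{1/2}\le\delta_N\|Z\|_2,\tag{3.1}$$
where $\delta_1=\delta_2=0$, $\delta_3=0.35$, and $\delta_N=0.47$ for $N\ge4$. Iterating the first inequality gives the theorem.

The case $N=1$ is clear. For $N=2$ we have $Y\equiv1$, which gives the second inequality. Let $N\ge3$, fix $u$, and write $Z^u,Y^u$ for the functions attached to $A^u$. Apply (2.4) to $A$ and $B$, and (2.2) to $A^u$. For $x\neq u_l$ this gives
$$Y(u^{l\to x})=Z(u)-E^u[BZ^u\mid v_l=x]+E^u[B(v^{l\to u_l})Y^u(v)\mid v_l=x].$$

Take variances over $x\ne u_l$ and sum over $l$. By Bessel's inequality, the second term contributes at most $\|Z^u\|_2^2/25$. The third contributes at most $\mathcal E(Y^u)/25$, because $B(v^{l\to u_l})$ does not depend on $v_l$. By the triangle inequality and (3.1) for $A^u$,
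$$\Big(\sum_l\operatorname{Var}_{x\ne u_l}Y(u^{l\to x})\Big)^{1/2}\le\frac{1+\delta_{N-1}}5\|Z^u\|_2\le0.3(1+\delta_{N-1})|Z(u)|.$$
Omitting a random one of $N$ points multiplies a variance, on average, by $1-(N-1)^{-2}$. Hence
$$\mathcal E(Y)^{1/2}\le\frac{0.3(1+\delta_{N-1})}{\sqrt{1-(N-1)^{-2}}}\|Z\|_2\le\delta_N\|Z\|_2 .$$

Now let $N\ge2$. By induction $|Z|\ge(2/3)^{N-1}$, while $|Z_B|\le5^{1-N}$. Thus
$$(\operatorname{Var}Z)^{1/2}\le(\delta_N+0.3^{N-1})\|Z\|_2\le0.497\|Z\|_2.$$
By (2.2), $|\operatorname{per}A|\ge(\sqrt{1-0.497^2}-0.2)\|Z\|_2\ge\frac23\|Z\|_2$. ∎

## 4. Asymptotics of the cofactors of a positive array.

Fix $K\ge2$ and let $a:\Omega\to[1,K]$. In Sections 4 and 5 constants may depend on $K$. Limits are taken as $N\to\infty$ and are uniform in $d$ and in the array.

A function is *additive* if it has the form $\sum_l\beta_l(u_l)$. On the real additive functions with all $E\beta_l=0$, consider the convex function $\Phi(\beta)=\log E[ae^\beta]$. Let $\alpha$ be its minimizer, and put
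$$S(a)=\Phi(\alpha),\qquad \rho_*=e^{\alpha-S(a)},\qquad \omega=a\rho_* .$$
Clearly $0\le S(a)\le\log K$.

Stationarity means that $E_\Sigma\omega=1$ on every slice. Comparing parallel slices, we see that each $\alpha_l$ has oscillation at most $\log K$. Also $\prod_lEe^{\alpha_l}\le K$, so $\sum_lE\alpha_l^2\le C$. By independence,
$$E\rho_*^{\,p}\le C(p)\quad\text{for every real }p.\tag{4.1}$$

**Theorem 2.** We have $\log\operatorname{per}a=NS(a)+o(N)$. For every $1\le p<\infty$,
$$\|\rho_a\|_p\le C(p),\qquad\|\rho_a-\rho_*\|_p=o(1).$$

The proof needs three lemmas. Call a positive function on a product space *$R$-regular* if changing one coordinate multiplies it by at most $R$.

**Lemma 1.** (a) For $R,Q>1$ there is $\gamma=\gamma(R,Q)\in(0,1]$ with the following property. Let $f(u,v)$ be an $R$-regular function of the $d$ unordered pairs $\{u_l,v_l\}$, where $(u,v)$ is a uniform disjoint pair. Then
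$$\|E[f\mid u]\|_p\le\|f\|_q\quad\text{for }1<q\le Q,\quad p=q+\gamma(q-1).$$

(b) There is $C=C(R)$ such that $\|Tf\|_{4N}\le\|f\|_{1+C/N}$ for $N\ge C$ and every $R$-regular $f$ on $\Omega$.

**Proof.** Regularity survives fixing or averaging some of the coordinates. The tensorization by Minkowski's inequality, as in Bonami (1970), therefore reduces both claims to $d=1$. Normalize $Ef=1$, so that $1/R\le f\le R$.

(a) Put $G=E[f\mid u]$. Since $f$ is symmetric and $G(u),G(v)$ are negatively correlated,
$$2\operatorname{Var}G=\operatorname{Cov}(f,G(u)+G(v))\le(2\operatorname{Var}f\operatorname{Var}G)^{1/2}.$$
Hence $E(f-G)^2\ge\operatorname{Var}G$. Taylor's formula gives $Ef^q-EG^q\ge c(q-1)E(f-G)^2$, so
$$\log\|f\|_q-\log\|G\|_q\ge c(q-1)\operatorname{Var}G.$$
On the other hand, for $1\le p\le2Q$,
$$\frac{d}{dp}\log\|G\|_p=\frac{E[G^p\log(G^p/EG^p)]}{p^2EG^p}\le\frac{\operatorname{Var}G^p}{(EG^p)^2}\le C\operatorname{Var}G.$$
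Take $\gamma=\min(1,c/C)$.

(b) Here $Tf=1-(f-1)/(N-1)$, so
$$E(Tf)^{4N}\le Ee^{-4N(f-1)/(N-1)}\le1+C\operatorname{Var}f.$$
Compare this with $\log\|f\|_q\ge c(q-1)\operatorname{Var}f$, valid for $1<q\le2$. ∎

**Lemma 2.** Let $|A|\le R$ and $N\ge2$. Suppose that $|Z|$ is positive and $R$-regular for $A$ and all its subarrays. With $p,q$ as in Lemma 1(a) and $\gamma=\gamma(R^2,Q)$,
$$\|Z\|_p\le R\|Z\|_q\max_u\|\rho^u\|_q.\tag{4.2}$$
If also $\|\rho\|_q\le M$ for all subarrays, for some $q>1$, then $\|Z\|_p\le C(p,q,M,R)\|Z\|_1$ for every $p<\infty$.

**Proof.** By (2.2), $|Z(u)|\le RE[\,|Z_2|\mid u]$. Any unordered pair can be changed into any other by two replacements, so $|Z_2|$ is $R^2$-regular. Lemma 1(a) and (2.3) give (4.2).

For the second claim, assume $p>q$ and $M\ge1$, and take $Q=p$. Inequality (4.2) bounds $\|\rho\|_{q+\gamma(q-1)}$ by $RM^2$ for all subarrays. After a bounded number of repetitions the exponent exceeds $p$. Applying (4.2) to $A$ at each stage gives $\|Z\|_p\le C\|Z\|_q$. Finally, $\|Z\|_q\le\|Z\|_1^{1-\theta}\|Z\|_p^\theta$ with $\theta=\theta(p,q)<1$. ∎

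Let $\alpha^u,\rho_*^u$ be the functions attached to $a^u$, and put
$$D(u)=(N-1)\big(S(a^u)-S(a)\big)-\alpha(u).$$

**Lemma 3.** We have $E[\omega e^D]=1+o(1)$. For a uniform disjoint pair, $\rho_*^u(v)/\rho_*(v)\to1$ in probability.

**Proof.** Put $m=T\omega$ and $\xi(u)^2=\sum_l\operatorname{Var}E^u[\omega\mid v_l]$, with variances taken on $\Omega^u$. Since $\omega_J=0$ for $|J|=1$, (2.5) and (4.1) give
$$E(m-1)^2\le\frac C{N^4},\qquad E\xi^2\le\sum_{|J|\ge2}\frac{|J|\,\|\omega_J\|_2^2}{(N-1)^{2(|J|-1)}}\le\frac C{N^2}.\tag{4.3}$$
For the second bound, apply (2.5) in the coordinates other than $l$.

The second derivative of $\Phi$ at $\beta$ in a direction $\ell$ is the variance of $\ell$ under the density proportional to $ae^\beta$. This is at least $1/K$ times its variance under the product density proportional to $e^\beta$. It is therefore at least $K^{-2}\|\ell\|_2^2$ on the convex set where all $\beta_l$ have oscillation at most $\log K$.

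Apply this on $\Omega^u$. Both $\alpha^u$ and $\tilde\alpha=\alpha+\alpha(u)/(N-1)$ are centered there and lie in that convex set. At $\tilde\alpha$ the value of the function is $S(a)+\alpha(u)/(N-1)+\log m(u)$, and its gradient has norm $\xi/m$. Hence
$$\|\alpha^u-\tilde\alpha\|_2\le K^2\frac\xi m,\qquad \log m-K^2\frac{\xi^2}{m^2}\le\frac D{N-1}\le\log m.$$
By (4.3), $D\to0$ in probability. So does
$$\log\rho_*^u(v)-\log\rho_*(v)=(\alpha^u-\tilde\alpha)(v)-D(u)/(N-1).$$

Finally, $\omega$ is $K^2$-regular. Lemma 1(b) and interpolation between $\|\omega\|_1=1$ and $\|\omega\|_2\le C$ give
$$Ee^{4D}\le1+Em^{4N}\le1+\|\omega\|_{1+C/N}^{4N}\le C.$$
Thus $\omega e^D$ is uniformly integrable, and the first claim follows. ∎

**Proof of Theorem 2.** Put $\Theta(a)=e^{-NS(a)}\operatorname{per}a$. By (2.2),
$$\Theta(a)=E[\omega(u)e^{D(u)}\Theta(a^u)].$$
By Lemma 3, the supremum of $|\log\Theta|$ grows by at most $o(1)$ from order $N-1$ to order $N$. It is finite for each order, so it is $o(N)$. This is the first claim.

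Under the law with weights $\prod_m a(U_m)$, each $U_m$ has density $a\rho_a$. Let $0\le f\le1$ and $0<t\le1$. Jensen's inequality and the first claim, with $eK$ in place of $K$, give
$$tE[a\rho_af]\le\frac1N\log\frac{\operatorname{per}(ae^{tf})}{\operatorname{per}a}=S(ae^{tf})-S(a)+o(1).$$
Moreover, $S(ae^{tf})-S(a)\le\log E[\omega e^{tf}]\le tE[\omega f]+t^2$. Take $f=\mathbb 1\{\rho_a>\rho_*\}$ and let $t\to0$ slowly. We obtain $\eta:=\|\rho_a-\rho_*\|_1=o(1)$.

It remains to bound the moments. By (2.4), the cofactors of $a$ are $K$-regular. Let $\gamma=\gamma(K^2,2)$, $1<q\le2$ and $p=q+\gamma(q-1)\le3$. Hölder's inequality gives $\|f\|_q\le\|f\|_1^{1-\theta}\|f\|_p^\theta$, where
$$\theta=\frac p{q(1+\gamma)}\le\theta_0:=\frac{1+\gamma/2}{1+\gamma}<1.$$
We make three choices in turn.

- Choose $M\ge2$ so that always $\|\rho_*\|_3\le M-1$.
- Choose $N_1$ so that $2KM^2\eta^{1-\theta_0}\le1$ for $N>N_1$.
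- Choose $q$ so close to 1 that $\|\rho_a\|_q\le M$ for $N\le N_1$. This is possible because $\|\rho_a\|_1\le1$ and $\rho_a\le K^{N_1}$ for these orders.

We claim that $x=\|\rho_a\|_q\le M$ for every order. At the first order where this fails, (4.2) gives $\|\rho_a\|_p\le KMx$. Therefore
$$x\le M-1+\eta^{1-\theta}(2KMx)^\theta\le M-1+x/M,$$
which contradicts $x>M$. Lemma 2 now bounds all moments of $\rho_a$. Interpolation with $\eta=o(1)$ finishes the proof. ∎

## 5. Absence of zeros near positive arrays.

**Theorem 3.** For every $K\ge1$ there is $\varepsilon(K)>0$ such that, for all $d$ and $N$,
$$\operatorname{per}\big(a(1+b)\big)\ne0$$
whenever $1\le a(u)\le K$ and $b(u)\in\mathbb C$, $|b(u)|\le\varepsilon(K)$, for every $u$.

**Corollary 1.** There is an open set $\mathcal U\subset\mathbb C$ containing $(0,\infty)$ such that $F(z)\ne0$ on $\mathcal U$ for all $N,s,n_1,\dots,n_s$ and all Boolean $h$. Moreover, $F(z)\ne0$ in the closed disc with diameter $[2/3,3/2]$.

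Indeed, $F(z)$ is the permanent of an array with entries 1 and $z$. After rescaling, Theorem 3 applies near each positive $z$. After division by $(1+z)/2$, Theorem 1 applies when $|z-1|\le|z+1|/5$, which is the stated disc.

**Proof of Theorem 3.** Assume $K\ge2$. Put $A=a(1+b)$ with $|b|\le\varepsilon\le1/10$, and write $E_\omega f=E[\omega f]$. We prove the following by induction on $N$:
$$|\operatorname{per}A|\ge\tfrac12E_\Sigma[a|Z|]>0\quad\text{for every slice }\Sigma,\tag{5.1}$$
$$\|\rho_A\|_{3/2}\le M,\tag{5.2}$$
$$E_\omega|\rho_A/\rho_*-1|^2\le\delta^2\quad\text{if }N\ge N_0.\tag{5.3}$$
The constants are chosen in the order $M,\delta,N_0,\varepsilon$. The constants $C$, and those implied by $O(\cdot)$, do not depend on the last three.

By (4.1) and Hölder's inequality, (5.3) with $\delta\le1$ implies (5.2) for a suitable $M=M(K)$. By Theorem 2, we may also require $\|\rho_a\|_{3/2}\le M/2$ for all $a$.

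For orders at most $N_0$ we have $|\operatorname{per}A/\operatorname{per}a-1|\le(1+\varepsilon)^{N_0}-1$, and the same holds for cofactors. Thus (5.1)–(5.3) hold for these orders by Theorem 2, if $N_0$ is large and then $\varepsilon$ is small. Now let $N>N_0$.

*Step 1. Moments.* By (2.4) and (5.1) for $A^u$, the function $|Z|$ is $4K$-regular. The same is true for all subarrays. Lemma 2 and (5.2) give
$$\|Z\|_p\le C(p)\|Z\|_1,\qquad\|\rho^u\|_p\le C(p).\tag{5.4}$$

*Step 2. Proof of (5.1).* Put $\phi=Z/|Z|$ and $\phi^u=\rho^u/|\rho^u|$. For complex $y\neq0$ we have $|y/|y|-1|\le2|y-1|$. Hence (5.3) and (4.1), applied on $\Omega^u$, give $E^u|\phi^u-1|\le C\delta$ for every $u$.

Take $u$ uniform on $\Sigma=\{u_l=x\}$ and $v$ uniform on $\Omega^u$. Form $(u',v')$ by exchanging only coordinates other than $l$. It has the same law as $(u,v)$, and (2.3) gives
$$\phi(u)\phi^u(v)=\phi(u')\phi^{u'}(v').$$
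So $E|\phi(u)-\phi(u')|^2\le C\delta$. By (2.6) on $\Sigma$, there is a value $\zeta$ of $\phi$ with $E_\Sigma|\phi-\zeta|^2\le C\delta$.

Regularity and (5.4) give $(E_\Sigma|Z|^2)^{1/2}\le CE_\Sigma|Z|$. Consequently
$$\big|E_\Sigma[AZ]-\zeta E_\Sigma[a|Z|]\big|\le(\varepsilon+C\sqrt\delta)E_\Sigma[a|Z|].$$
This proves (5.1) when $\delta$ is small. In particular $\rho=\rho_A$ is defined, $\|\rho\|_1\le2$, and all its moments are bounded by (5.4).

*Step 3. An upper bound involving two points.* Put
$$w=\frac\rho{\rho_*},\qquad f=w-1,\qquad\chi^2=E_\omega|f|^2,$$
$$W(u,v)=\frac{\rho(u)\rho^u(v)}{\rho_*(u)\rho_*(v)},\qquad r=W-w(u)-f(v).$$
We must show that $\chi\le\delta$. All these functions have bounded moments of every order. By (2.3) and the product form of $\rho_*$, the function $W$ is invariant under all exchanges of coordinates. In particular it is symmetric.

Write $\langle G\rangle=E[\omega(u)\omega(v)G(u,v)]$ for a uniform disjoint pair. Let $\iota$ denote any quantity that is $O(\varepsilon)+o(1)$. By (2.2) and (5.1),
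$$E_\omega f=O(\varepsilon),\qquad E^u[a\rho^u]=1+O(\varepsilon).$$
Together with symmetry, this gives
$$\langle W\bar f(v)\rangle=\langle W\bar f(u)\rangle=E_\omega\big[w\bar f\,E^u[a\rho^u]\big]=\chi^2+\iota .$$
By (2.5), $\langle w(u)\bar f(v)\rangle=\iota$ and $\langle|f(v)|^2\rangle=\chi^2+\iota$. Expanding $|r|^2$, we get
$$\chi^2+\langle|r|^2\rangle=\langle|W-w(u)|^2\rangle+\iota=E\Big[\omega(u)|w(u)|^2\,\frac{a(v)|\rho^u(v)-\rho_*(v)|^2}{\rho_*(v)}\Big]+\iota .$$
By Lemma 3 and the moment bounds, replacing $\rho_*(v)$ by $\rho_*^u(v)$ costs $o(1)$. Then (5.3) for $A^u$ yields
$$\chi^2+\langle|r|^2\rangle\le\delta^2(1+\chi^2)+\iota.\tag{5.5}$$

*Step 4. A lower bound for $r$.* We show that
$$\chi^2\le C_1\langle|r|^2\rangle+\iota,\qquad C_1=C_1(K).\tag{5.6}$$
The reason is that a small $r$ forces $f$ to be nearly additive, while (2.2) makes $f$ nearly orthogonal to the additive functions.

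Let $\nu$ be the law on disjoint pairs with density proportional to $\rho_*(u)\rho_*(v)$. Its normalizing constant is $(E\rho_*)^2+o(1)$, and $1/K\le E\rho_*\le1$. The law $\nu$ is a product over $l$ and is invariant under exchanges. Its marginal $\nu_1$ is a product law with density proportional to $\rho_*T\rho_*$.

Let $P_l$ be the transition kernel from $u_l$ to $v_l$ under $\nu$. It is reversible. Each of its rows is within total variation distance $K/N$ of the law proportional to $e^{\alpha_l}$. So its nontrivial eigenvalues have modulus at most $2K/N$, which we may assume is at most $1/10$.

The invariance of $W$ gives
$$f(u)+f(v)-f(u')-f(v')=r(u',v')-r(u,v).$$
Taking the conditional expectation given $u$ under $\nu$, we obtain
$$\|Lf\|_{L^2(\nu_1)}^2\le C\langle|r|^2\rangle,\qquad L=I+\bigotimes_lP_l-2\bigotimes_l\frac{I+P_l}2 .$$
Products of eigenfunctions of the $P_l$ diagonalize $L$. Those with at most one nonconstant factor span the additive functions. All others have eigenvalue at least $1-0.1^2-2(0.55)^2>1/3$. Hence the projection $\ell$ of $f$ onto the additive functions in $L^2(\nu_1)$ satisfies
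$$\|f-\ell\|_{L^2(\nu_1)}^2\le C\langle|r|^2\rangle,\qquad\|\ell\|_{L^2(\nu_1)}\le C.\tag{5.7}$$

The uniform law, $\nu_1$, and the law proportional to $\rho_*$ are products with comparable one-dimensional marginals. So $\ell$ has bounded variance under each of them, and therefore also under $\omega$. The density of $\nu_1$ is bounded in $L^2$, so $|E\ell|\le C$. Since $\omega$ has uniform marginals, $E_\omega\ell=E\ell$ and $E_\omega|\ell|^2\le C$.

By (2.2), $E_\omega[(1+b)w\,\overline{(\ell-E\ell)}]=0$. It follows that $E_\omega[f\bar\ell]=O(\varepsilon)$, and so
$$\chi^2=E_\omega\big[f\,\overline{(f-\ell)}\big]+O(\varepsilon).$$
The set $\{T\rho_*<1/(2K)\}$ has probability $o(1)$ by (2.5). It contributes $o(1)$ to this expectation, because $E_\omega|f|^4$ and $E_\omega|f-\ell|^2$ are bounded. Off this set, $\omega$ is at most $C$ times the density of $\nu_1$. Thus
$$\chi^2\le C\chi\|f-\ell\|_{L^2(\nu_1)}+\iota,$$
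and (5.6) follows from (5.7).

Finally, (5.5) and (5.6) give
$$(1+C_1^{-1}-\delta^2)\chi^2\le\delta^2+\iota.$$
Take $\delta^2\le1/(2C_1)$, then $N_0$ large, then $\varepsilon$ small. We obtain $\chi\le\delta$. This is (5.3), and it implies (5.2). ∎

**Remark 1.** The set $\mathcal U$ cannot contain a sector $|\arg z|<c$. Fix $n\ge2$ and take $n(n+1)$ sets of one particle each. Divide the particles into groups $G_1,\dots,G_n$ of size $n+1$, and let $G_0$ contain one particle from each group. Let $X$ count the cells whose content is exactly one of $G_0,\dots,G_n$.

As $N\to\infty$, the content $G_0$ occurs with probability asymptotic to $N^{1-n}$, and it excludes all the others. Any $k$ given groups among the others occur together with probability asymptotic to $N^{-nk}$. Expanding in factorial moments,
$$N^{-n/(n-1)}F\big(1+N^{n+1/(n-1)}y\big)\to y+y^n.$$
By Hurwitz's theorem, $F$ has zeros whose arguments tend to $\pi/(n-1)$.

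## 6. Asymptotic expansion in the local limit theorem for an arbitrary number of sets.

Let $N\ge3$ and $\sigma^2=\operatorname{Var}X>0$. Put $\Lambda(t)=\log Ee^{t(X-EX)}$ and $\kappa_j=\Lambda^{(j)}(0)$. Define polynomials $Q_j$ by
$$\exp\Big\{\sum_{j\ge3}\frac{\kappa_j}{j!\,\sigma^2}\,y^jx^{j-2}\Big\}=\sum_{j\ge0}Q_j(y)x^j,\tag{6.1}$$
and put
$$\Psi_k(y)=\frac1{\sqrt{2\pi}}\sum_{j=0}^k\sigma^{-j}Q_j\Big(-\frac d{dy}\Big)e^{-y^2/2}.$$
For a uniform disjoint pair let $\Delta=H(u)+H(v)-H(u')-H(v')$, and put $\theta_j=P\{|\Delta|=j\}$.

**Theorem 4.** (a) If $0\le h\le1$, then $|\Lambda^{(j)}(\tau)|\le j!\,C(\tau_0)^j\sigma^2$ for all $j\ge2$ and all real $|\tau|\le\tau_0$.

(b) If $h$ is Boolean, then for every $k\ge0$
$$\sup_{x\in\mathbb Z}\Big|\sigma P\{X=x\}-\Psi_k\Big(\frac{x-EX}\sigma\Big)\Big|\le\frac{C(k)}{\sigma^{k+1}}+Ce^{-cN\theta_1}.$$
If $h$ is also monotone, the last term can be omitted.

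**Proof.** We use an inequality of Carlen, Lieb and Loss (2006), in the block form of Barthe et al. (2011). If $f_i\ge0$ depend on disjoint groups of the points $U_m$, then
$$E\prod_if_i\le\prod_i\|f_i\|_2.\tag{6.2}$$
They treat one permutation. The case of $d$ permutations follows by integrating them one at a time.

(a) Put $g=\sum_{|J|\ge2}H_J$. Then $X-EX=\sum_mg(U_m)$, and (2.5) gives
$$\tfrac34N\|g\|_2^2\le\sigma^2\le\tfrac32N\|g\|_2^2.\tag{6.3}$$

The function $\ell=H-EH-g$ is a sum of independent centered terms bounded by 1, with total variance at most $1/4$. Also $|g+\ell|\le1$. Let $\mathcal B$ be the event that some partial sum of $\ell$ exceeds 3 in modulus. Conditioning at the first such time gives
$$\tfrac34P(\mathcal B)\le P\{|\ell|>2\}\le\|g\|_2^2,\qquad E[e^{|t\ell|};\mathcal B]\le C(t)P(\mathcal B).$$
Off $\mathcal B$ we have $|g|\le4$. Hence $Ee^{tg}\le1+C\|g\|_2^2$ for $t$ in any bounded real interval. By (6.2) and (6.3),
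$$0\le\Lambda(t)\le\tfrac N2\log Ee^{2tg}\le C(\tau_0)\sigma^2\quad\text{for real }|t|\le\tau_0+1.$$

By (2.1) and Theorem 3, $\Lambda$ is analytic in a disc about $\tau$ of radius $c(\tau_0)$. In this disc $\operatorname{Re}\Lambda(t)\le\Lambda(\operatorname{Re}t)\le C(\tau_0)\sigma^2$. The Borel–Carathéodory inequality proves (a).

(b) Condition on all the unordered pairs $\{U_{2j-1,l},U_{2j,l}\}$. The sums $H(U_{2j-1})+H(U_{2j})$ become independent. The conditional characteristic function of each has mean square modulus $E\cos t\Delta$. By (6.2),
$$|Ee^{itX}|\le(E\cos t\Delta)^{\lfloor N/2\rfloor/2}.$$

By (2.5) and (2.6), the map $H\mapsto E[\Delta\mid u]$ multiplies each $H_J$ with $|J|\ge2$ by at least $1/2$. Therefore $\theta_1+4\theta_2=E\Delta^2\ge\sigma^2/(6N)$. Since $1-E\cos t\Delta=\theta_1(1-\cos t)+2\theta_2\sin^2t$, we get
$$|Ee^{itX}|\le\exp\{-c\sigma^2\sin^2t-cN\theta_1(1-\cos t)\}.\tag{6.4}$$

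By (a), the coefficients of each $Q_j$ are bounded, so we may assume that $\sigma$ is large. The exponent in (6.1) is bounded for $|x|\le c(1+|y|)^{-3}$. Thus, for $(1+|y|)^3\le c\sigma/2$, Cauchy's estimate gives
$$\Big|Ee^{iy(X-EX)/\sigma}-e^{-y^2/2}\sum_{j=0}^k\frac{Q_j(iy)}{\sigma^{j}}\Big|\le\frac{C(k)(1+|y|)^{3k+3}}{\sigma^{k+1}}e^{-y^2/2}.$$
Insert this in the inversion formula. By (6.4), the rest of the range $|y|\le\pi\sigma/2$ contributes $O(\sigma^{-k-1})$, and so do the Gaussian tails of the approximation. The range $\pi\sigma/2\le|y|\le\pi\sigma$ contributes at most $Ce^{-cN\theta_1}$. This proves the inequality.

Now let $h$ be monotone. Given the unordered pairs, $H(u)$ and $H(v)$ are oppositely monotone functions of independent fair coins. Let $p_j$ be the conditional probability that their sum is $j$. By the inequality of Harris (1960) they are negatively correlated, so $p_1^2\ge4p_0p_2$. Hence
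$$\theta_1=2E[p_1(p_0+p_2)]\ge8E[p_0p_2]=4\theta_2.$$
Thus $N\theta_1\ge\sigma^2/12$, and the exponential term is absorbed. ∎

**Remark 2.** The exponential term cannot be omitted in general. The number of cells with an odd number of particles always has the parity of $n_1+\dots+n_s$.

**Remark 3.** We have not made $\varepsilon(K)$ explicit or determined the largest $\mathcal U$. The best zero-free radius about the constant array, common to all $d$ and $N$, lies between $1/5$ and $1/\sqrt2$. The upper bound comes from a $2\times2$ example in Barvinok (2017, Section 4.1).
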